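# Difference-Based Variance Estimation with a Known Covariance: Minimax Optimality and a Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of $\sigma^2$ in nonparametric regression when the errors have covariance $\sigma^2\Sigma$ with $\Sigma$ known. The design is equidistant, the errors are normal, the mean is Lipschitz with a known constant, and $1\le\sigma^2\le2$. We construct a difference-based estimator, computable in polynomial time, whose maximal mean squared error is within a factor $O(\log^2 n)$ of the minimax value for every positive definite $\Sigma$. Whether this factor can be removed depends on the smallest eigenvalue of $\Sigma$. If that eigenvalue is at least $n^{-\gamma}$ with $\gamma<11/7$, the estimator is minimax up to a constant. If $\gamma>11/7$ and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, then every polynomial-time estimator that takes $\Sigma$ as an input loses a factor of order $\log^2n$ on some such $\Sigma$, for infinitely many $n$.

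**Key words and phrases:** Computational lower bound, correlated errors, difference-based estimator, minimax risk, nonparametric regression, variance estimation.

## 1. Introduction

Suppose that we observe
$$Y_i=f(x_i)+\varepsilon_i,\qquad i=1,\ldots,n,\tag{1.1}$$
where the function $f$ is unknown and the error vector has covariance $\sigma^2\Sigma$. The matrix $\Sigma$ is given, and the goal is to estimate $\sigma^2$.

For $\Sigma=I$, Rice (1984) used squared first differences, and Hall, Kay, and Titterington (1990) found the best difference sequence of each order. Zhou, Cheng, Wang, and Tong (2015) extended this approach to a general $\Sigma$. Their procedure takes $\Sigma$, computes a difference sequence numerically, and applies it to the data. Since they optimize within one family of estimators, it is natural to ask how much better an arbitrary procedure can do.

The minimax theory has concentrated on independent errors. Wang, Brown, Cai, and Levine (2008) determined the effect of a rough mean under a fixed design, and Kotekal (2024) found the rate for bounded means. Random designs were studied by Shen, Gao, Witten, and Han (2020), Aronow and Lopatto (2026), and Dobriban, Mukherjee, Robins, and Wang (2026). The fixed-design lower bounds match moments one coordinate at a time, which is not possible for a general $\Sigma$.

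We show that a weighted difference-based estimator is within a factor $O(\log^2n)$ of the minimax risk for every $\Sigma$. Our main contributions are two lower bounds that meet when the smallest eigenvalue of $\Sigma$ is $n^{-11/7}$. Polynomially above this level, no estimator improves on ours by more than a constant, whatever the correlation structure. Polynomially below it, and assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, no polynomial-time procedure improves the order of the worst-case factor $\log^2n$.

The closest computational result is that of Zhang, Wainwright, and Jordan (2014), who used the same complexity assumption for sparse linear regression. Neykov (2025) gave low-degree evidence of a computational gap in estimating a mean vector under a convex constraint. We know of no earlier gap for the residual variance in (1.1).

Section 2 defines the estimator and states the theorems. Section 3 gives two examples, and Section 4 describes the limits of the results. The proofs are in Section 5, where the sources of the techniques are also credited.

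## 2. Main Results

We work under the following conditions.

*Assumption 1:* $n\ge2$ and $x_i=i/n$.

*Assumption 2:* $|f(x)-f(x')|\le|x-x'|$ for all $x,x'$.

*Assumption 3:* $\varepsilon\sim N(0,\sigma^2\Sigma)$, where $\Sigma$ is known and positive definite, and $1\le\sigma^2\le2$.

A known Lipschitz constant $M$ is covered by replacing $(Y,\Sigma)$ with $(Y/M,\Sigma/M^2)$. For an estimator $\tilde\sigma^2$, let
$$\mathrm{MSE}(\tilde\sigma^2;\Sigma)=\sup_{f,\sigma^2}E(\tilde\sigma^2-\sigma^2)^2,\qquad \mathrm{MSE}^*(\Sigma)=\inf_{\tilde\sigma^2}\mathrm{MSE}(\tilde\sigma^2;\Sigma),$$
where the infimum is over all estimators.

### 2.1. A weighted difference-based estimator

Let $\Delta$ be the $(n-1)\times n$ matrix of first differences, and put $Z=n\Delta Y$ and $\Gamma=n^2\Delta\Sigma\Delta^T$. For $\tau>0$ and a probability vector $w\in\mathbb R^{n-1}$, let $W=\mathrm{diag}(w)$ and
$$A_{\tau,w}=W^{1/2}(W^{1/2}\Gamma W^{1/2}+\tau I)^{-1}W^{1/2},\qquad \mathrm{df}(\tau,w)=\mathrm{tr}(A_{\tau,w}\Gamma)=\sum_j\frac{\mu_j}{\mu_j+\tau},$$
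where the $\mu_j$ are the eigenvalues of $\Gamma^{1/2}W\Gamma^{1/2}$.

For $\tau\in\{1,1/2,1/4,\ldots\}$, let $w_\tau$ maximize $\mathrm{df}(\tau,\cdot)$ to within an additive error of 1. Let $\hat\tau$ be the smallest such $\tau$ with $\mathrm{df}(\tau,w_\tau)\ge\tau^{-2}$. Since $\mathrm{df}<n$, only values $\tau>n^{-1/2}$ can qualify. Define $\hat\sigma^2$ as the point of $[1,2]$ nearest to
$$\frac{Z^TA_{\tau,w}Z}{\mathrm{df}(\tau,w)},\qquad\text{with }\tau=\hat\tau,\ w=w_{\hat\tau}.\tag{2.1}$$
If no $\tau$ qualifies, put $\hat\tau=2$ and $\hat\sigma^2=1$.

The statistic (2.1) is a sum of squared contrasts of $Y$. Their coefficients may vary with location, and their order is unrestricted. The number $\hat\tau$ does not depend on the data.

**Theorem 1.** *Under Assumptions 1–3, let $\lambda$ be the smallest eigenvalue of $\Sigma$. Then*
$$\frac{2^{-16}\hat\tau^2}{\log^2n}\le\mathrm{MSE}^*(\Sigma)\le\mathrm{MSE}(\hat\sigma^2;\Sigma)\le17\hat\tau^2,\tag{2.2}$$
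$$n^{-1/2}<\hat\tau\le32\max\{n^{-1/2},(n^2\lambda)^{-1}\}.\tag{2.3}$$

### 2.2. A lower bound for all estimators

The logarithm in (2.2) disappears under a condition on the smallest eigenvalue alone. No stationarity or decay of correlations is needed.

**Theorem 2.** *For each $\gamma<11/7$ there is a constant $c_\gamma>0$ with the following property. Under Assumptions 1–3, if $\Sigma\succeq n^{-\gamma}I$, then*
$$c_\gamma\hat\tau^2\le\mathrm{MSE}^*(\Sigma)\le\mathrm{MSE}(\hat\sigma^2;\Sigma)\le17\hat\tau^2.$$

### 2.3. A lower bound for polynomial-time estimators

Let $\mathcal S_n(\gamma)$ be the set of matrices $\Sigma\succeq n^{-\gamma}I$ with trace $n$ whose entries are fractions with at most $n$ bits in the numerator and denominator.

A *polynomial-time estimator* is a randomized algorithm whose running time is polynomial in the length of its input. The input consists of $\Sigma$ and the $Y_i$, rounded down to multiples of $2^{-n^p}$ for some fixed integer $p\ge1$.

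The estimator $\hat\sigma^2$ is of this kind. Indeed, $A_{\tau,w}=W(\Gamma W+\tau I)^{-1}$ is rational in $w$, and $\mathrm{df}(\tau,w)$ is concave in $w$, so the ellipsoid method finds $w_\tau$. On $\mathcal S_n(\gamma)$, rounding the data changes the risk by an exponentially small amount.

**Theorem 3.** *Suppose that Assumptions 1–3 hold and that $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For each $\gamma>11/7$ there is a constant $c_\gamma>0$ such that every polynomial-time estimator $\tilde\sigma^2$ satisfies*
$$\max_{\Sigma\in\mathcal S_n(\gamma)}\frac{\mathrm{MSE}(\tilde\sigma^2;\Sigma)}{\mathrm{MSE}^*(\Sigma)}\ge c_\gamma\log^2n$$
*for infinitely many $n$.*

Theorem 1 shows that the order $\log^2n$ cannot be increased. Theorem 2 shows that the exponent $11/7$ cannot be decreased.

Informally, the exponent arises as follows. An error of size $\tau$ requires $\tau^{-2}$ degrees of freedom, which leaves $m=n\tau^2$ observations for each. A nonlinear fit can help only if $m$ observations reveal the local slope of $f$, which requires $m^3\gtrsim n^2\lambda$. It is useful only if $\tau\lesssim(n^2\lambda)^{-1}$, by (2.3). These two requirements are compatible when $\lambda\lesssim n^{-11/7}$.

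## 3. Examples

### 3.1. Uncorrelated errors

Let $n\ge8$ and $\Sigma=\mathrm{diag}(c_1,\ldots,c_n)$. Take $c_{i_0}=n/2$ at $i_0=\lceil n/2\rceil$, and $c_i=n/(2n-2)$ elsewhere. Consider estimator (2.2) of Zhou et al. (2015), with any order $m\le n/4$ and any sequence satisfying their constraint $\sum_j\omega_jd_j'^2=1$.

Their weights satisfy $\omega_j\le n/(n-m)$, so the coefficient of $Y_{i_0}^2$ is $\sum_jd_j'^2/(n-m)\ge1/n$. The variance of their estimator is therefore at least $2\sigma^4(c_{i_0}/n)^2=\sigma^4/2$. In contrast, Theorem 1 gives $\mathrm{MSE}(\hat\sigma^2;\Sigma)=O(1/n)$.

### 3.2. Autoregressive errors

Let $\Sigma_{ij}=\rho^{|i-j|}$, where $0\le\rho\le1-2n^{-\gamma}$ and $\gamma<11/7$. Then $\lambda\ge(1-\rho)/2$ and $\Gamma_{ii}=2n^2(1-\rho)$. Hence $\mathrm{df}(\tau,w)\le2n^2(1-\rho)/\tau$, which gives $\hat\tau\ge\{2n^2(1-\rho)\}^{-1}$. By (2.3) and Theorem 2,
$$\mathrm{MSE}^*(\Sigma)\asymp\frac1n+\frac1{n^4(1-\rho)^2},$$
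with constants depending only on $\gamma$. The estimator $\hat\sigma^2$ attains this rate.

## 4. Discussion

Under the stated complexity assumption, a difference-based estimator has the best order of worst-case risk ratio on $\mathcal S_n(\gamma)$ among polynomial-time procedures, for every $\gamma\ne11/7$. The boundary case is open.

Theorem 3 concerns procedures that must handle every $\Sigma$ in the class. The hard matrices are specially constructed, and we make no hardness claim for stationary errors. For each hard matrix, the superior estimator in the proof is itself fast once it is told which blocks of data to use. The difficulty lies in finding those blocks from $\Sigma$. We have not treated non-normal errors or an unknown Lipschitz constant.

## 5. Proofs

We write TV for total variation distance, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. A summand $N(0,R)$ denotes a normal vector independent of the other summands.

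### 5.1. Proof of Theorem 1

We have $Z\sim N(\theta,\sigma^2\Gamma)$, where $\theta$ ranges over the whole cube $[-1,1]^{n-1}$.

*Upper bound.* The case $\hat\tau=2$ is trivial. Otherwise let $\tau=\hat\tau$, and let $A$ be the matrix in (2.1). Then $A\preceq W/\tau$ and $A\Gamma A\preceq A$, so $\theta^TA\theta\le1/\tau$. The bias of (2.1) lies between 0 and $1/(\tau\,\mathrm{df})\le\tau$. Its variance is
$$\frac{2\sigma^4\mathrm{tr}\{(A\Gamma)^2\}+4\sigma^2\theta^TA\Gamma A\theta}{\mathrm{df}^2}\le8\tau^2+8\tau^3.$$
This gives the bound $17\hat\tau^2$.

*Proof of (2.3).* The lower bound follows from $\mathrm{df}<n$. The eigenvalues of $\Delta\Delta^T$ are $2-2\cos(\pi j/n)$, and at least $n/4$ of them are at least 2. For uniform $w$ it follows that
$$\mathrm{df}(\tau,w)\ge(n/8)\min(1,n\lambda/\tau).$$
This is at least $2\tau^{-2}$ when $\tau\ge16\max\{n^{-1/2},(n^2\lambda)^{-1}\}$. Every such dyadic $\tau\le1$ therefore qualifies, which proves (2.3).

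*Lower bound.* We obtain a normal prior by convex duality, as Juditsky and Nemirovski (2018) did for linear estimation. From here to the end of Section 5.2, let $\tau=\hat\tau/2$. For $0\preceq P\preceq I$, put
$$R(P)=(\tau/4)\,\Gamma^{1/2}(I-P)\Gamma^{1/2}.$$
Since $\tau$ does not qualify, every $w$ satisfies
$$\min_{0\preceq P\preceq I}\Big[4\tau^{-2}\mathrm{tr}\{WR(P)\}+\mathrm{tr}P\Big]=\sum_j\min(\mu_j/\tau,1)\le2\,\mathrm{df}(\tau,w)\le4\tau^{-2}.$$
By the minimax theorem, there is a single $P$ with
$$\max_iR(P)_{ii}\le1,\qquad\mathrm{tr}P\le4\tau^{-2}.\tag{5.1}$$

**Lemma 1.** *Let $0\preceq P\preceq I$, $\mathrm{tr}P\le16\tau^{-2}$, and $0<\kappa\le1/4$. Suppose that $\theta_0,\theta_1$ are random vectors in the cube with*
$$\mathrm{TV}\big(\theta_0+N(0,\Gamma),\ \theta_1+N(0,\Gamma+\kappa R(P))\big)\le1/4.$$
*Then $\mathrm{MSE}^*(\Sigma)\ge(\kappa\tau)^2/256$.*

*Proof.* Put $\delta=\kappa\tau/4$, so that $\Gamma+\kappa R(P)=\Gamma^{1/2}\{(1+\delta)I-\delta P\}\Gamma^{1/2}$. The Kullback–Leibler divergence of the normal law with this covariance from $N(0,(1+\delta)\Gamma)$ is at most $\delta^2\mathrm{tr}P/2\le\kappa^2/2$. By Pinsker's inequality, the laws of $Z$ under $(\theta_0,\sigma^2=1)$ and $(\theta_1,\sigma^2=1+\delta)$ are within $3/8$ in total variation.

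Give $f(x_1)$ an independent $N(0,T^2)$ prior. Under either hypothesis, the law of $(Z,Y_1)$ is within $E|\varepsilon_1|/T$ of that of $(Z,f(x_1))$. For large $T$, the two laws of $Y$ are thus within $1/2$. Le Cam's two-point bound gives $\mathrm{MSE}^*(\Sigma)\ge\delta^2/16$. ∎

Take $P$ from (5.1) and $\kappa=1/(8\log n)$. A $N(0,\kappa R(P))$ vector leaves the cube with probability at most $2(n-1)n^{-4}\le1/8$. Let $\theta_0$ be this vector conditioned to lie in the cube, and let $\theta_1=0$. Lemma 1 gives the lower bound in (2.2). ∎

### 5.2. Proof of Theorem 2

We need to apply Lemma 1 with a constant $\kappa$. The first step writes a covariance matrix as a difference of covariances of bounded vectors. It adapts the iteration in Blei's (1977) proof of Grothendieck's inequality.

**Lemma 2.** *Let $R\succeq0$ have diagonal entries at most 1, and let $\eta>0$. There are centered random vectors $X,X'$ with entries in $[-3,3]$ such that*
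$$R\preceq\mathrm{Cov}(X)-\mathrm{Cov}(X')\preceq R+\eta I.$$
*Each is a smooth $3\|R\|^{1/2}$-Lipschitz function of a finite-dimensional standard normal vector.*

*Proof.* Put $R_0=R$ and $R_{j+1}=4(\sinh[R_j]-R_j)$, where $\sinh$ acts entrywise. For positive semidefinite $A$ and $B$, the entrywise product is positive semidefinite and has norm at most $\|B\|\max_iA_{ii}$. Since $4(\sinh1-1)<1$, induction shows that $R_j\succeq0$, $(R_j)_{ii}\le1$, and $\|R_j\|\le\|R\|$.

Take independent vectors $g^{(j)}\sim N(0,R_j)$, and set $X_i^{(j)}=\exp\{(R_j)_{ii}/2\}\sin g_i^{(j)}$. Then $\mathrm{Cov}(X^{(j)})=\sinh[R_j]$. For odd $j_0$,
$$\sum_{j<j_0}(-1/4)^j\sinh[R_j]=R+4^{-j_0}R_{j_0}.$$
Choose $j_0$ large. Let $X$ and $X'$ be the sums of $2^{-j}X^{(j)}$ over the even and the odd $j<j_0$, respectively. The remaining bounds follow from $4e^{1/2}/3<3$. ∎

The second step shows that changing the coefficients in a sum of independent copies can imitate the addition of normal noise. It uses the iterated integration by parts of Nourdin and Peccati (2010); see also Fathi (2021).

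**Lemma 3.** *For each integer $K\ge3$ there are $a,a'\in\mathbb R^{K-1}$, $s_0\in(0,1]$, and $C_K<\infty$ with the following property. Let $X=\Phi(G)\in\mathbb R^D$ be centered, where $G$ is standard normal and $\Phi$ is smooth and $\epsilon$-Lipschitz. For independent copies $X_j$ of $X$,*
$$\mathrm{TV}\Big(\sum_ja_jX_j+N(0,I),\ \sum_ja'_jX_j+N\big(0,I+s_0\mathrm{Cov}(X)\big)\Big)\le C_K\sqrt D\,\epsilon^{K+1}.$$

*Proof.* The map $\alpha\mapsto(\sum_j\alpha_j^l)_{l=2}^K$ has a nonsingular Jacobian at $a'=(1,\ldots,K-1)$. Hence there is a smooth path $\alpha(s)$, $0\le s\le s_0$, starting at $a'$, with
$$\sum_j\dot\alpha_j\alpha_j=\frac12,\qquad\sum_j\dot\alpha_j\alpha_j^{l-1}=0\quad(3\le l\le K).\tag{5.2}$$
Put $a=\alpha(s_0)$.

Let $F$ be a square-integrable function of $G$. The Gaussian Poincaré inequality and the Riesz representation theorem give a vector field $u(F)$ such that
$$E\|u(F)\|^2\le\mathrm{var}(F),\qquad\mathrm{Cov}(F,\psi(G))=E\langle u(F),\nabla\psi(G)\rangle\tag{5.3}$$
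for all smooth Lipschitz $\psi$. Define random tensors by $T_1=X$ and
$$(T_{l+1})_{i_1\cdots i_li}=\big\langle u\big((T_l)_{i_1\cdots i_l}\big),\nabla\Phi_i(G)\big\rangle.$$
Then $ET_2=\mathrm{Cov}(X)$ and $E\|T_{l+1}\|_F^2\le\epsilon^2E\|T_l\|_F^2$. Since $E\|X\|^2\le D\epsilon^2$, we obtain $E\|T_{K+1}\|_F^2\le D\epsilon^{2K+2}$.

Fix a Borel set $B$, and let $h(y)=\Pr\{y+N(0,I)\in B\}$. Parseval's identity for the Hermite expansion of $1_B(y+\cdot)$ gives $\|\nabla^lh(y)\|_F^2\le l!$. Put
$$U_s=\sum_j\alpha_j(s)X_j+N\big(0,(s_0-s)\mathrm{Cov}(X)\big).$$
Applying (5.3) $K$ times in the normal vector that generates $X_j$ gives
$$E\langle X_j,\nabla h(U_s)\rangle=\sum_{l=2}^K\alpha_j^{l-1}\langle ET_l,E\nabla^lh(U_s)\rangle+\alpha_j^KE\langle T^{(j)}_{K+1},\nabla^{K+1}h(U_s)\rangle,$$
where $T^{(j)}_{K+1}$ is the tensor belonging to $X_j$. Also,
$$\frac d{ds}Eh(U_s)=\sum_j\dot\alpha_jE\langle X_j,\nabla h(U_s)\rangle-\frac12\langle\mathrm{Cov}(X),E\nabla^2h(U_s)\rangle.$$
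By (5.2), all terms cancel except those containing $T_{K+1}^{(j)}$. Their sum is at most $C_K\sqrt D\,\epsilon^{K+1}$ in absolute value. Integrating over $s$ completes the proof. ∎

*Proof of Theorem 2.* Let $m=\lceil n\tau^2\rceil$. By (2.3), $m\le5n\tau^2$. Divide $\{1,\ldots,n-1\}$ into at most $2\tau^{-2}$ consecutive runs of length at most $m$. Let $\Pi$ be the orthogonal projection that averages within runs.

Take $P$ from (5.1). At most $n/m\le\tau^{-2}$ eigenvalues of $R(P)$ exceed $m$. Condition $g\sim N(0,R(P))$ to be orthogonal to the corresponding eigenvectors and to satisfy $\Pi g=0$. The conditional covariance $R$ satisfies
$$0\preceq R\preceq R(P),\qquad\mathrm{rank}\{R(P)-R\}\le3\tau^{-2},\qquad\|R\|\le m,\qquad\Pi R=0.$$
In particular, $R_{ii}\le1$, and $R=R(P')$ with $0\preceq P'\preceq I$ and $\mathrm{tr}P'\le7\tau^{-2}$.

If $\Pi\theta=0$, the partial sums of $\theta$ vanish at the end of each run. Thus $\theta=\Delta y$ for a vector $y$ with $\|y\|\le m\|\theta\|$. Since $\Gamma\succeq n^2\lambda\Delta\Delta^T$, we have $\theta^T\Gamma^{-1}\theta\le\|y\|^2/(n^2\lambda)$. Therefore
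$$\|\Gamma^{-1/2}(I-\Pi)\|^2\le m^2/(n^2\lambda).\tag{5.4}$$

Apply Lemma 2 to $R$, and take mutually independent copies $X_j,X_j'$ of $X,X'$. With $a,a'$ from Lemma 3, put $t=1/\{6(\|a\|_1+\|a'\|_1)\}$ and
$$\theta_0=t(I-\Pi)\sum_j(a_jX_j+a_j'X_j'),\qquad\theta_1=t(I-\Pi)\sum_j(a_j'X_j+a_jX_j').$$
Both vectors lie in the cube, because $I-\Pi$ at most doubles the supremum norm.

By (5.4) and (2.3), the vectors $t\Gamma^{-1/2}(I-\Pi)X$ and $t\Gamma^{-1/2}(I-\Pi)X'$ are $\epsilon$-Lipschitz functions of standard normal vectors, with
$$\epsilon^2\le\frac{m^3}{n^2\lambda}\le\frac{125\,n\tau^6}{\lambda}\le C\max(n^{\gamma-2},n^{7\gamma-11}).$$
Since $\gamma<11/7$, we can choose $K=K(\gamma)$ so that $\sqrt n\,\epsilon^{K+1}\to0$.

Put $\kappa=s_0t^2\le1/4$ and $\tilde R=(I-\Pi)\{\mathrm{Cov}(X)-\mathrm{Cov}(X')\}(I-\Pi)\succeq0$. Consider the vector
$$t(I-\Pi)\sum_ja_j'(X_j+X_j')+N\big(0,\Gamma+\kappa(I-\Pi)\mathrm{Cov}(X)(I-\Pi)\big).$$
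Lemma 3, applied to the $X_j$ after multiplying by $t\Gamma^{-1/2}(I-\Pi)$, shows that this vector is within $o(1)$ of $\theta_0+N(0,\Gamma)$ in total variation. Applied to the $X_j'$, it shows that the same vector is within $o(1)$ of $\theta_1+N(0,\Gamma+\kappa\tilde R)$.

These bounds are uniform in $\Sigma$ and $\eta$, and $\tilde R\to R$ as $\eta\to0$. So for $n\ge n_0(\gamma)$ and small enough $\eta$, Lemma 1 applies with $P'$. It gives $\mathrm{MSE}^*(\Sigma)\ge(\kappa\tau)^2/256$, where $\kappa$ depends only on $\gamma$. Theorem 1 covers $n<n_0(\gamma)$. ∎

### 5.3. Proof of Theorem 3

We encode many instances of an NP-hard problem in $\Sigma$. We then use a good estimator to build a small circuit that solves the problem. Throughout, $N$ is sufficiently large.

**Step 1: A family of polytopes.** A Label Cover instance is a bipartite multigraph with a finite label set and a partial map $\pi_e$ on labels for each edge $e=(u,v)$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $u$ to that of $v$. The value of the instance is the largest fraction of edges that one labeling satisfies.

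Dinur and Steurer (2014, Corollary 1.4) proved the following. For every $c>0$, it is NP-hard to decide whether an instance of size $N$, with at most $N$ labels, has value 1 or value at most $(\log N)^{-c}$.

Put $k=\log N$. Let $\mathcal I_N$ consist of the instances with at most $N$ vertices, edges, and labels whose value is 1 (YES instances) or at most $k^{-3}$ (NO instances). Circuits of size $N^{O(1)}$ that classify $\mathcal I_N$ for all large $N$ would imply $\mathrm{NP}\subseteq\mathrm{P/poly}$.

The next lemma is in the line of the inapproximability results of Brieden (2002), Varadarajan, Venkatesh, Ye, and Zhang (2007), and Minzer and Zheng (2024). We prove the form we need, using a signed version of the partition systems of Feige (1998).

**Lemma 4.** *There are integers $d\le2N^2$ and $b=N^{C_1}$, with $C_1\ge4$ an absolute integer, and a circuit of size $N^{O(1)}$ with the following property. The circuit maps $\varphi\in\mathcal I_N$ to a $b\times d$ integer matrix $V$ of rank $d$ with $|V_{ij}|\le N$, and to a rational matrix $0\preceq Q\preceq I$, such that:*

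*(i) if $\varphi$ is a YES instance, some $z_\varphi\in\{0,1\}^d$ has $\|Vz_\varphi\|_\infty\le1$ and $z_\varphi^TQz_\varphi=1$;*

*(ii) if $\varphi$ is a NO instance, then $z^TQz\le(24/k)\|Vz\|_\infty^2$ for all $z$.*

*Proof.* Pad the instance to have $N$ left vertices and $q$ labels, where $q$ is the least power of two with $q\ge N$. Let $d=Nq$, and write $z=(z_u)$ with $z_u\in\mathbb R^q$ for each left vertex $u$. Define $z^TQz$ as the average of $\|z_u\|^2$ over the edges $(u,v)$.

The first rows of $V$ apply a Hadamard matrix to each $z_u$. They give $V$ rank $d$, and they force $\|z_u\|\le1$ whenever $\|Vz\|_\infty\le1$.

Now fix a right vertex $v$ with edges $e_j=(u_j,v)$, $j=1,\ldots,D$. For a map $\iota$ from the labels to $\{1,\ldots,D\}$ and signs $s=(s_{y\ell})$, consider the linear form
$$X=\sum_yX_y,\qquad X_y=\sum_{j,\ell}s_{y\ell}\,1\{\iota(y)=j\}\,1\{\pi_{e_j}(\ell)=y\}\,z_{u_j}(\ell).$$
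The condition $X>1$ says that the vector $(s_{y\ell}1\{\iota(y)=j\})_{y,j,\ell}$ lies in a certain half-space of $\mathbb R^{q^2D}$.

By Haussler and Welzl (1987), a finite set system of VC dimension $h$ has a subset of size $O\{(h/\eta)\log(h/\eta)\}$ that meets every member of relative size greater than $\eta$. Hence, for each $D\le N$, some list of $N^{O(1)}$ pairs $(\iota,s)$ meets every half-space that has probability at least $N^{-12}/8$ under uniform $(\iota,s)$. These lists do not depend on $\varphi$, and we build them into the circuit. For each $v$, add the listed forms $X$ as rows of $V$. Finally, pad $V$ with zero rows.

For (i), let $z_u$ be the indicator of the label of $u$ in a labeling of value 1. Then $X_y=0$ unless $y$ is the label of $v$, so $|X|=1$. The Hadamard rows also give $\pm1$.

For (ii), suppose that $\|Vz\|_\infty\le1$. Fix $v$ and draw $(\iota,s)$ uniformly. By the choice of the lists,
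$$\Pr(X>1)<N^{-12}/8.\tag{5.5}$$
The $X_y$ are independent and symmetric, and their variances $p_v(y)$ sum to at most 1. Given $\iota$, each $X_y$ is a Rademacher sum with variance at most 1. Thus $EX_y^4\le3p_v(y)$, and so $E(X_y^+)^3\le p_v(y)$.

We claim that the labels with $p_v(y)\le k^{-2}$ have total variance less than $23/k$. Otherwise, some set $B$ of these labels has $23\le k\sum_{y\in B}p_v(y)\le24$. The product
$$\prod_{y\in B}\{1+k(X_y^+-EX_y^+)\}$$
is then a probability density with second moment at most $\prod_{y\in B}\{1+k^2p_v(y)/2\}\le N^{12}$. Under this density the $X_y$, $y\in B$, remain independent, with means $kp_v(y)/2$ and second moments at most $2kp_v(y)$. Their sum has mean at least $11.5$ and variance at most 48, so it exceeds 1 with probability at least $1/2$.

By the Cauchy–Schwarz inequality, this event has probability at least $N^{-12}/4$ under the original law. The sum of the remaining $X_y$ is independent and symmetric, so $\Pr(X>1)\ge N^{-12}/8$. This contradicts (5.5) and proves the claim. Consequently,
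$$\sum_yp_v(y)\le23/k+k^2\max_yp_v(y).\tag{5.6}$$

Label each $u$ at random, choosing $\ell$ with probability at least $z_u(\ell)^2$. Label each $v$ by a maximizer of $p_v$. The expected fraction of satisfied edges is at least the edge average of $\max_yp_v(y)$, so this average is at most $k^{-3}$. Averaging (5.6) over the edges gives $z^TQz\le24/k$. ∎

For a NO instance, put $z_\varphi=0$. Note that $|\mathcal I_N|\le2^b$ and $d\le b$, and that each row of $V$ has norm at most $b$.

**Step 2: The covariance matrices.** Fix an integer $a\ge3$ with $2-(3a-1)/(7a+2)<\gamma$. This is possible because $\gamma>11/7$. Put
$$m=b^a,\qquad\delta=m^{-3},\qquad r=b\delta^{-2},\qquad n=4mbr,\qquad\lambda=\frac{m^3}{bn^2}.$$
Then $n=4b^{7a+2}$ and $\lambda\ge n^{-\gamma}$.

Divide the design into $r$ blocks, each consisting of $b$ segments of $4m$ points. Let $B$ be the $4mb\times b$ matrix whose columns are the tents $\min(i,4m-i)/n$, $1\le i\le4m$, one on each segment. Let $L$ be the $b\times4mb$ matrix that applies the contrast $nm^{-2}\sum_{i=1}^m(y_{m+i}-y_i)$ to each segment. For every $f$ satisfying Assumption 2, restricted to a block,
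$$LB=I,\qquad L\mathbf 1=0,\qquad\lambda LL^T=(2/b)I,\qquad\|Lf\|_\infty\le1.\tag{5.7}$$

Let $\mathcal C$ be the set of $d\times d$ matrices $S\succeq0$ with $\mathrm{tr}S\le d$. A *guess* is a map $\varphi\mapsto S_\varphi\in\mathcal C$ with entries in $2^{-b}\mathbb Z$, regarded as an approximation to $z_\varphi z_\varphi^T$. It *accepts* $\varphi$ if $\mathrm{tr}(QS_\varphi)\ge1/8$. Here and below, $V$ and $Q$ belong to the instance $\varphi$.

Given a guess and instances $\varphi_1,\ldots,\varphi_r$, set
$$\Sigma_\varphi=\lambda I+\delta^{-1}BV(S_\varphi+b^{-3}I)V^TB^T,\qquad\Sigma=\mathrm{diag}(\Sigma_{\varphi_1},\ldots,\Sigma_{\varphi_r})+v_0\mathbf 1\mathbf 1^T,$$
with $v_0$ chosen so that $\mathrm{tr}\,\Sigma=n$. The diagonal entries of $\Sigma_\varphi$ are at most $\lambda+8m^5b^3/n^2\le1/2$. Hence $1/2\le v_0\le1$ and $\Sigma\in\mathcal S_n(\gamma)$.

**Lemma 5.** *If at least $r/10$ of the $\varphi_j$ are accepted NO instances, then $\mathrm{MSE}^*(\Sigma)\le C_2\delta^2/k^2$ for an absolute constant $C_2$.*

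*Proof.* Consider a block with an accepted NO instance $\varphi$, and put $\tilde S=S_\varphi+b^{-3}I$. By (5.7), applying $L$ to its data gives
$$y=\sigma\delta^{-1/2}V\tilde S^{1/2}\xi+e,\qquad e=Lf+\sigma(2/b)^{1/2}\xi'.$$
The vectors $\xi,\xi'$ are standard normal, independent of each other and across blocks. Also, $E\|e\|_\infty^4=O(1)$.

Let $\hat z(y)$ be the lexicographically first minimizer of $\|y-Vz\|_\infty$. It satisfies $\hat z(y+Vz)=\hat z(y)+z$, so
$$\hat z(y)=\sigma\delta^{-1/2}\tilde S^{1/2}\xi+\hat z(e).$$
Since $\|V\hat z(e)\|_\infty\le2\|e\|_\infty$, Lemma 4(ii) gives $\hat z(e)^TQ\hat z(e)\le96\|e\|_\infty^2/k$.

Now $\mathrm{tr}(Q\tilde S)\ge1/8$, and $\hat z(e)$ is independent of $\xi$. Therefore $\delta\,\hat z(y)^TQ\hat z(y)/\mathrm{tr}(Q\tilde S)$ estimates $\sigma^2$ with bias $O(\delta/k)$ and variance $O(1)$. Its average over all such blocks has mean squared error $O(\delta^2/k^2+1/r)=O(\delta^2/k^2)$. ∎

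Since $\log n\le(7a+3)C_1k$, we can choose $c_\gamma>0$ so that $c_\gamma C_2\log^2n\le k^2/6400$. Suppose that a polynomial-time estimator $\tilde\sigma^2$ violates Theorem 3 with this constant. Then, for all large $N$,
$$\mathrm{MSE}(\tilde\sigma^2;\Sigma)\le\delta^2/6400\quad\text{whenever Lemma 5 applies.}\tag{5.8}$$

**Step 3: The estimator improves a wrong guess.** Let $\nu$ be any distribution on $\mathcal I_N$, and write $D_\varphi=S_\varphi-z_\varphi z_\varphi^T$.

**Lemma 6.** *Assume (5.8), and suppose that the accepted NO instances have $\nu$-probability at least $1/6$. Then some circuit of size $n^{O(1)}$ maps $(\varphi,S_\varphi)$ to a symmetric matrix $G_\varphi$ with*
$$\|G_\varphi\|_F\le1,\qquad E_\nu\langle D_\varphi,G_\varphi\rangle\ge1/(2r).\tag{5.9}$$
*The size bound does not depend on $\nu$ or on the guess.*

*Proof.* Put $\Xi_\varphi=\delta\lambda I+b^{-3}BVV^TB^T$ and $\Omega_\varphi=\Sigma_\varphi+\Xi_\varphi/4$. Define three laws of a pair $(\varphi,y)$ by
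$$\varphi\sim\nu,\qquad y=\tfrac12BVU+N(0,\Omega_\varphi).$$
Under $\mathbb P_0$, $U=\pm z_\varphi$ with a fair sign. Under $\mathbb P_1$, $U\sim N(0,S_\varphi)$. Under $\mathbb P_*$, $U=0$. Let $\mathbb P_t=(1-t)\mathbb P_0+t\mathbb P_1$.

Draw $r$ independent pairs $(\varphi_j,y_j)$ from $\mathbb P_t$. Form $\Sigma$ from the $\varphi_j$, and put $Y=(y_1^T,\ldots,y_r^T)^T+\sqrt{2v_0}\,\xi_0\mathbf 1$, where $\xi_0$ is an independent standard normal variable. Let
$$\Psi=1\{\tilde\sigma^2(\Sigma,Y)>1+\delta/8\},\qquad h(t)=E\Psi.$$

*The endpoints.* Condition on the instances. Lemma 5 applies with probability $1-o(1)$. We have
$$\Omega_\varphi+\tfrac14BVS_\varphi V^TB^T=(1+\delta/4)\Sigma_\varphi.$$
So at $t=1$ the data follow (1.1) with $\sigma^2=1+\delta/4$ and a constant mean drawn from $N(0,(1-\delta/4)v_0)$.

At $t=0$ the data follow (1.1) with $\sigma^2=1$. The mean is a $N(0,v_0)$ constant plus, on each block, $(\pm BVz_\varphi+\zeta)/2$ with $\zeta\sim N(0,\Xi_\varphi)$. The first part has increments at most $1/(2n)$ by Lemma 4(i). The increments of the concatenated vectors $n\zeta$ have variance at most $3/b$. Thus the mean satisfies Assumption 2 except with probability at most $2ne^{-b/6}=o(1)$.

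By (5.8) and Chebyshev's inequality, $h(0)\le0.01+o(1)$ and $h(1)\ge0.99-o(1)$. We can therefore fix $t$ with $h'(t)\ge0.9$. For this $t$, let $\psi_j=E(\Psi\mid\varphi_j,y_j)-h(t)$. Independence of the pairs gives
$$h'(t)=\sum_j\int\psi_j\,d(\mathbb P_1-\mathbb P_0),\qquad\sum_j\int\psi_j^2\,d\mathbb P_t\le\mathrm{var}(\Psi)\le1.\tag{5.10}$$

*Linearization.* Put $x=\Omega_\varphi^{-1/2}y$ and $J=\Omega_\varphi^{-1/2}BV/2$. Since $\Omega_\varphi\succeq\delta^{-1}b^{-3}BVV^TB^T$, we have $\|J\|^2\le\delta b^3/4$. The density of $\mathbb P_0$ or $\mathbb P_1$ with respect to $\mathbb P_*$ is
$$E_U\exp\{\langle JU,x\rangle-\|JU\|^2/2\}.$$
By the symmetry of $U$, it is at least $E_U\exp(-\|JU\|^2/2)\ge1/2$. Hence (5.10) gives $\sum_j\|\psi_j\|_{L^2(\mathbb P_*)}\le\sqrt{2r}$.

Given $\varphi$, the Hermite component of degree $l$ of this density has squared norm $E\langle JU,JU'\rangle^l/l!$, where $U'$ is an independent copy of $U$. This vanishes for odd $l$. It is at most $4(\delta b^4)^l$ for even $l$, because $E\exp\{\|U\|^2/(4b)\}\le2$. It follows that
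$$\frac{d(\mathbb P_1-\mathbb P_0)}{d\mathbb P_*}=\langle D_\varphi,H\rangle+\mathrm{Rem},\qquad H=\tfrac12J^T(xx^T-I)J,$$
where $\|\mathrm{Rem}\|_{L^2(\mathbb P_*)}=O(\delta^2b^8)$.

The remainder contributes $O(\sqrt r\,\delta^2b^8)=O(b^{-1/2})$ to $h'(t)$. Also, $H$ has conditional mean zero given $\varphi$ under $\mathbb P_*$. Thus, for some $j$,
$$E\{\Psi\langle D_\varphi,H\rangle\}\ge0.8/r,\tag{5.11}$$
where the $j$th pair $(\varphi,y)$ is now drawn from $\mathbb P_*$ and the others from $\mathbb P_t$.

*Fixing the randomness.* Let $\omega$ consist of $x$, $\xi_0$, the other pairs, and the random bits of the estimator. It is independent of $\varphi$. Call $\omega$ good if its real coordinates are at most $n$ in absolute value and, for every $\varphi\in\mathcal I_N$,

- $\|H\|_F\le1/2$, and
- each $Y_i$ is at distance at least $2^{-n^p-n}$ from the rounding grid.

For a fixed $\varphi$, the first condition fails with probability at most $2\exp(-b^5/8)$, since $\mathrm{tr}(J^TJ)\le b^{-5}$. The second fails with probability $O(n2^{-n})$, since each $Y_i$ contains the independent term $\sqrt{2v_0}\,\xi_0$. By a union bound, $\omega$ is good except with probability at most $e^{-b}$.

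By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1/r)$ to (5.11). So some good $\omega$ satisfies $E_\nu\langle D_\varphi,\Psi H\rangle\ge0.7/r$.

Build this $\omega$ into a circuit, to $n^{O(1)}$ bits, together with the matrices $\Sigma_{\varphi_i}$ for $i\ne j$. From $(\varphi,S_\varphi)$ the circuit computes $\Sigma$ exactly, and computes $Y$ accurately enough to determine its rounding. It then runs the estimator and outputs a symmetric matrix within $2^{-b}$ of $\Psi H$ in Frobenius norm. This matrix satisfies (5.9). ∎

**Step 4: A circuit for Label Cover.** We finish with a boosting and minimax argument of the kind used by Impagliazzo (1995) and Trevisan, Tulsiani, and Vadhan (2009).

Fix $\nu$, and start from the guess $S_\varphi=0$. Suppose that the current guess misclassifies a set of $\nu$-probability more than $1/3$. If the accepted NO instances have probability at least $1/6$, Lemma 6 supplies $G_\varphi$. Otherwise the rejected YES instances have probability more than $1/6$. In that case take $G_\varphi=-1\{\varphi\text{ is rejected}\}Q/d$. It satisfies (5.9), because
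$$E_\nu\langle D_\varphi,G_\varphi\rangle\ge(1/6-1/8)/d\ge1/(2r).$$

Replace $S_\varphi$ by the Frobenius projection of $S_\varphi-G_\varphi/(2r)$ onto $\mathcal C$. Round the result, within distance $2^{-b/2}$, to an element of $\mathcal C$ with entries in $2^{-b}\mathbb Z$. Both operations take polynomial time. Since $z_\varphi z_\varphi^T\in\mathcal C$, (5.9) shows that $E_\nu\|D_\varphi\|_F^2$ decreases by at least
$$1/(4r^2)-O(d\,2^{-b/2})\ge1/(8r^2).$$

This quantity starts at no more than $d^2$, so the process stops within $8d^2r^2$ steps. Each step appends a circuit of size $n^{O(1)}=N^{O(1)}$. Thus, for every $\nu$, some circuit of one fixed polynomial size classifies $\mathcal I_N$ with error probability at most $1/3$.

By the minimax theorem, some distribution over these circuits errs with probability at most $1/3$ on every instance. By Hoeffding's inequality and $|\mathcal I_N|\le2^b$, the majority vote of some $O(b)$ of them is correct on all of $\mathcal I_N$. This holds for all large $N$, so $\mathrm{NP}\subseteq\mathrm{P/poly}$, a contradiction. ∎
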